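\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\SG}{\mathcal{S}_n}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\begin{center}
{\Large\scshape Roll calls, exchangeability, and the\\[3pt]
Shapley value: a short proof}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\scshape Abstract}\end{center}
{\small
Let finitely many players vote ``yes'' or ``no'' in a uniformly random order that is independent of their votes. Kurz and Napel showed that the players' expected marginal contributions equal their Shapley values in every coalitional game precisely when the votes are exchangeable. Their proof of necessity inverts a matrix of exponential size by means of binomial identities. This note replaces that computation by one observation: two ``no''-voters can trade places in the order without changing the probability of the roll call. The result is a short and self-contained proof of the whole theorem.

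\begin{description}
\item[Keywords:] Shapley value; roll call model; exchangeability; balanced contributions
\item[JEL codes:] C71; D70; D72
\end{description}
}

\section{Introduction}

When the members of a committee announce their votes one at a time, one of them settles the outcome. This member is called \emph{pivotal}. If the order is uniformly random and everybody votes ``yes'', then a member's chance of being pivotal is its \emph{Shapley value} in the voting game, also known as its \emph{Shapley-Shubik index} \citep{Shapley1953,ShapleyShubik1954}.

The same numbers can arise when some members vote ``no'' and the pivotal vote may be the one that defeats the proposal. Keep the order uniformly random and independent of the votes. \citet{MannShapley1960} noted that independent votes with a common probability of ``yes'' still yield the Shapley value, and \citet{FelsenthalMachover1996} supplied a proof. \citet[Prop.~4]{Hu2006} extended this to \emph{exchangeable} votes, for which the probability of a voting pattern is a function of the number of supporters. Direct counting proofs were given by \citet{Kurz2016} and, for equiprobable voting patterns, by \citet{BernardiFreixas2018}.

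\citet{KurzNapel2018} established the converse: no other distribution of votes yields the Shapley value in all games. Theirs is the only proof of necessity known to me. For $n$ players it builds test games from the inverse of the $2^{n-2}\times 2^{n-2}$ matrix with entries $1/(1+|R\setminus S|)$, indexed by coalitions $R$ and $S$. Verifying the formula for this inverse takes an appendix of alternating binomial sums.

The proof below needs neither the matrix nor these sums. It considers a group in which every member has a veto, and asks how much more likely player~$i$ becomes to be the group's first ``no''-voter when player~$j$ is left out. The answer is the probability that $j$ is the first ``no''-voter and $i$ the second. This is symmetric in $i$ and $j$ \emph{whatever the distribution of votes}, and necessity follows in a few lines.

The symmetry in question is an instance of the \emph{balanced contributions} property of \citet{Myerson1980}; it is proved directly here. The focus on unanimity games, the relabeling argument for sufficiency, and the comparison of coalitions that differ in one member are all taken from \citet{KurzNapel2018}. What this note adds is the use of balanced contributions in place of their matrix inversion.

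\section{Preliminaries}

Fix a player set $N=\{1,\dots,n\}$ with $n\ge 1$. A \emph{coalitional game} is a function $v\colon 2^N\to\mathbb{R}$ with $v(\varnothing)=0$. It is \emph{simple} if it is monotone, takes values in $\{0,1\}$, and has $v(N)=1$. For $\varnothing\ne T\subseteq N$, the \emph{unanimity game} $u_T$ has $u_T(A)=1$ if $T\subseteq A$ and $u_T(A)=0$ otherwise. Every game is a linear combination $v=\sum_T\lambda_T u_T$ of unanimity games \citep{Shapley1953}, because the equations $v(A)=\sum_{\varnothing\ne T\subseteq A}\lambda_T$ can be solved for $\lambda_A$ in order of increasing $|A|$.

Write $\SG$ for the set of orderings of $N$, and $P_i^\pi$ for the set of predecessors of player~$i$ in $\pi\in\SG$. The \emph{Shapley value} of $i$ is
\begin{equation}\label{eq:shapley}
\varphi_i(v)=\frac{1}{n!}\sum_{\pi\in\SG}
\bigl[v(P_i^\pi\cup\{i\})-v(P_i^\pi)\bigr].
\end{equation}
For $v=u_T$ the bracket is $1$ if $i$ is the last member of $T$ in $\pi$, and $0$ otherwise. Hence $\varphi_i(u_T)=1/|T|$ for $i\in T$ and $\varphi_i(u_T)=0$ for $i\notin T$.

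A \emph{roll call} $\R=(\pi,S)$ consists of an ordering $\pi\in\SG$ and the set $S\subseteq N$ of players who cooperate, or vote ``yes''. The other players vote ``no'' and will be called \emph{objectors}. Let $Y=P_i^\pi\cap S$ and $Z=P_i^\pi\setminus S$ be the supporters and the objectors called before~$i$. The \emph{marginal contribution} of $i$ is the surplus that its ``yes'' adds or that its ``no'' puts out of reach:
\begin{equation}\label{eq:M}
M(v,\R,i)=
\begin{cases}
v(Y\cup\{i\})-v(Y) & \text{if } i\in S,\\
v(N\setminus Z)-v\bigl(N\setminus(Z\cup\{i\})\bigr) & \text{if } i\notin S.
\end{cases}
\end{equation}
\citet{KurzNapel2018} write the second line equivalently as $v^*(Z\cup\{i\})-v^*(Z)$, using the dual game $v^*(A)=v(N)-v(N\setminus A)$. In a simple game, $M(v,\R,i)$ is the indicator of $i$ being pivotal.

Let $p$ be any probability distribution on $2^N$, and give roll call $(\pi,S)$ the probability $p(S)/n!$. All probabilities below refer to this random roll call. The expected marginal contribution of $i$ is
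\begin{equation}\label{eq:phip}
\varphi_i^p(v)=\sum_{\pi\in\SG}\,\sum_{S\subseteq N}
\frac{p(S)}{n!}\cdot M(v,(\pi,S),i).
\end{equation}
Both $\varphi$ and $\varphi^p$ are linear in $v$ by eqs.~\eqref{eq:shapley}--\eqref{eq:phip}. Votes are \emph{exchangeable} under $p$ if $p(A)$ depends only on $|A|$.

\section{Results}

For $T\subseteq N$ and $i\in T$ define
\[
q(T)=\Pr(T\subseteq S)
\qquad\text{and}\qquad
b_i(T)=\Pr(i\text{ is the first objector in }T).
\]
The latter event means that $i$ belongs to $T\setminus S$ and precedes all other members of $T\setminus S$. Since $T$ has either no objector or exactly one first objector,
\begin{equation}\label{eq:total}
\sum_{i\in T}b_i(T)=1-q(T).
\end{equation}

\begin{proposition}\label{prop:reduction}
The values $\varphi^p$ and $\varphi$ agree on all coalitional games if and only if
\begin{equation}\label{eq:equal}
b_i(T)=\frac{1-q(T)}{|T|}
\qquad\text{for all } T\subseteq N \text{ and } i\in T.
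\end{equation}
\end{proposition}

\begin{proof}
By linearity it suffices to compare the two values on unanimity games. By eq.~\eqref{eq:M}, $M(u_T,\R,i)$ equals $1$ in two disjoint cases: $T\subseteq S$ and $i$ is the last member of $T$ to be called; or $i$ is the first objector in $T$. Otherwise it equals $0$. So $\varphi_i^p(u_T)=0=\varphi_i(u_T)$ for $i\notin T$. For $i\in T$, the first case has probability $q(T)/|T|$ because $\pi$ is uniform and independent of $S$. Therefore
\begin{equation}\label{eq:unanimity}
\varphi_i^p(u_T)=\frac{q(T)}{|T|}+b_i(T),
\end{equation}
and condition~\eqref{eq:equal} says exactly that this equals $\varphi_i(u_T)=1/|T|$.
\end{proof}

\begin{proposition}\label{prop:sufficient}
Exchangeability of the votes under $p$ implies condition~\eqref{eq:equal}.
\end{proposition}

\begin{proof}
Let $i,j\in T$. Interchanging the names $i$ and $j$ in both $\pi$ and $S$ preserves $|S|$, and hence the probability of each roll call. So $b_i(T)=b_j(T)$, and eq.~\eqref{eq:total} gives the claim.
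\end{proof}

For the converse we again interchange two players, but now only in the ordering. This preserves probabilities under every $p$.

\begin{proposition}\label{prop:necessary}
Condition~\eqref{eq:equal} implies exchangeability of the votes under $p$.
\end{proposition}

\begin{proof}
Take any $T\subseteq N$ and distinct $i,j\in T$. Let $E_{ji}$ be the event that $j$ is the first and $i$ the second objector in $T$. Player~$i$ is the first objector in $T\setminus\{j\}$ exactly if either $i$ is the first objector in $T$ or $E_{ji}$ occurs. The same holds with $i$ and $j$ reversed. Swapping the positions of $i$ and $j$ in $\pi$, with $S$ unchanged, is a probability-preserving bijection from $E_{ji}$ to $E_{ij}$, since both players object in these events. Thus
\begin{equation}\label{eq:swap}
b_i(T\setminus\{j\})-b_i(T)=\Pr(E_{ji})=\Pr(E_{ij})
=b_j(T\setminus\{i\})-b_j(T).
\end{equation}
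Condition~\eqref{eq:equal} gives $b_i(T)=b_j(T)$, and so $b_i(T\setminus\{j\})=b_j(T\setminus\{i\})$. Applying \eqref{eq:equal} to both sides of the last equation yields
\[
q(T\setminus\{j\})=q(T\setminus\{i\}).
\]
In other words, $q$ does not change when one member of a coalition is replaced by an outsider. Repeated replacements lead from any coalition to any other of the same size. Hence $q(A)$ depends only on $|A|$.

The same then holds for $p(A)$, by downward induction on $|A|$. Only one coalition has size $n$. For $|A|<n$, the definition of $q$ gives
\[
p(A)=q(A)-\sum_{A\subsetneq B\subseteq N}p(B).
\]
Each $p(B)$ depends only on $|B|$ by the induction hypothesis, and the number of supersets of $A$ of any given size depends only on $|A|$. So the right-hand side depends only on $|A|$.
\end{proof}

Propositions~\ref{prop:reduction}--\ref{prop:necessary} together prove the characterization.

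\begin{theorem}[\citealp{KurzNapel2018}]\label{thm:main}
Let $p$ be a probability distribution on $2^N$. Exchangeability of the votes under $p$ is necessary and sufficient for $\varphi^p(v)=\varphi(v)$ to hold in every coalitional game $v$ on $N$.
\end{theorem}

The proof also covers the two sharper forms of necessity that Kurz and Napel state. First, condition~\eqref{eq:equal} was derived from unanimity games alone. Theorem~\ref{thm:main} therefore remains true for every class of games that contains them, and in particular for pivot probabilities in simple games. Second, it is enough to assume that $\varphi^p$ is \emph{symmetric}, meaning that $\varphi_i^p(v)=\varphi_j^p(v)$ whenever $v(A\cup\{i\})=v(A\cup\{j\})$ for all $A\subseteq N\setminus\{i,j\}$. In that case all members of $T$ receive the same value in $u_T$. By eq.~\eqref{eq:unanimity} they have the same $b_i(T)$, so eq.~\eqref{eq:total} gives condition~\eqref{eq:equal} and Proposition~\ref{prop:necessary} applies.

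To see the connection with \citet{Myerson1980}, note that the distribution of votes defines a game of its own, $w(A)=1-q(A)$. If the members of $T$ called before $i$ form the set $A$, then $i$ is the first objector in $T$ with probability $w(A\cup\{i\})-w(A)$. So $b_i(T)$ is the Shapley value of $i$ in the restriction of $w$ to $T$, and eq.~\eqref{eq:swap} is the balanced contributions property of that game. Condition~\eqref{eq:equal} asks the Shapley value to divide the worth of every subgame of $w$ equally. This forces $w$, and with it $p$, to depend on coalition size alone.

\end{document}
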